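# Non-approximability of Decentralized Control: A Short Proof from Tiling

Claude

*Autonomous unpublished manuscript*

## Abstract

Rabinovich, Goldman and Rosenschein showed that deciding whether a finite-horizon, two-agent decentralized POMDP has an ϵ-approximate joint policy is NEXP-hard. Their proof rests on two substantial results: the theorem MIP = NEXP, and the simulation of multi-prover protocols by verifiers with very little memory. We give a short proof that uses neither. The only hardness result we assume is the NEXP-completeness of exact tiling, and the algebra that we need is elementary and proved in full.

The proof keeps the strength of the original reduction. The horizon is polynomial, each agent has two actions and two observations, and every run earns a total reward of 0 or 1. The optimal value is either 1 or exponentially small, so hardness follows for every fixed $0<\epsilon<1$.

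## 1 Introduction

Optimal control of two cooperating agents that cannot communicate is NEXP-hard over a finite horizon. Bernstein et al. [5] proved this by having the agents answer questions about a tiling of an exponentially large square. Their reduction has only an exponentially small gap, since a single misplaced tile is almost never noticed.

Rabinovich et al. [12] showed that approximate control is hard as well. They regard the agents as provers and the environment as a verifier, and combine two earlier theorems. The first, due to Babai et al. [3], gives every language in NEXP a two-prover protocol. It is proved by arithmetization, the sum-check protocol and a multilinearity test. The second, due to Feige and Shamir [7], makes the verifier small enough for its configurations to be listed as system states.

We return to tiling and build a small verifier directly. Two observations keep the argument short.

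- Once the position of the carry is fixed, moving to an adjacent cell is a *translation* of its binary address. The tiling conditions therefore become polynomial identities whose query points can be generated, sent and forgotten one coordinate at a time. No general arithmetization, sum-check or memory simulation is needed.
- The environment can repeat a test polynomially many times, so an inverse-polynomial chance of detecting an error is enough. At this precision, low-degree testing needs only union bounds.

The individual tools are known. Multilinear encoding of the witness comes from [3]. Our certificate that a polynomial vanishes on a box is that of Ben-Sasson and Sudan [4], a form of the Combinatorial Nullstellensatz [1]. Lemma 1 and its proof are due to Rubinfeld and Sudan [13]. Checking one prover against another at a random query is due to Fortnow et al. [8], and revealing cell addresses piecemeal, according to their carry pattern, appears in [5]. Vanishing certificates also replace the sum-check in the proof system of Ji et al. [9] and in the recent simplified PCP theorem of Amireddy et al. [2]. Our contribution is a combination of these tools that a process with polynomially many states can run as it stands.

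## 2 Decentralized Markov Decision Processes

We use the model of [5, 12].

**Definition 1.** *A Dec_POMDP$_2$ consists of*

- *a finite set $\mathcal S$ of states, with an initial state;*
- *finite sets of actions and of observations for each of two agents;*
- *tables giving the distribution of the next state and of the two observations, given the current state and the two actions;*
- *a table of rewards for transitions;*
- *a horizon $\mathcal T$.*

The tables are listed explicitly, and our instances satisfy $\mathcal T<|\mathcal S|$. A *joint policy* $\pi$ gives each agent a function from its own observation history to its actions. Its *value* $v(\pi)$ is the expected total reward. Randomized policies are mixtures of these, so our upper bounds on the value cover them too.

## 3 Tilings and Polynomial Tests

An instance of TILING consists of an integer $n\ge1$ in unary, a list of tile types $D=\{0,\dots,t-1\}$, and relations $H,V\subseteq D^2$. A *tiling* is a map $\tau:\{0,\dots,2^n-1\}^2\to D$ with $\tau(0,0)=0$ such that $(\tau(a,b),\tau(a+1,b))\in H$ and $(\tau(a,b),\tau(a,b+1))\in V$ whenever both cells lie in the square.

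**Theorem 1** ([11]; see [6, Section 2.3] for this formulation). *Deciding whether a tiling exists is NEXP-complete.*

Fix an instance. Put $m=2n$ and $L=2tm+1$. Choose a prime $p$ with $4tL<p<8tL$, and let $\mathbb F=\mathbb F_p$.

### 3.1 Rules

Address the cell $(a,b)$ by the point of $\{0,1\}^m\subset\mathbb F^m$ that lists the bits of $a$ and then those of $b$, least significant first.

A *rule* $\rho=(B,s,\Phi)$ consists of a box $B=B_1\times\dots\times B_m$ with $\emptyset\ne B_j\subseteq\{0,1\}$, a shift $s\in\mathbb F^m$, and a bivariate polynomial $\Phi$ of degree at most $2t$. A function $\tau:\mathbb F^m\to\mathbb F$ *obeys* the rule if
$$\Phi(\tau(x),\tau(x+s))=0\quad\text{for all }x\in B.$$
We use the following $m+2$ rules.

- *Every cell holds a tile:* $B=\{0,1\}^m$, $s=0$, and $\Phi(y,y')=\prod_{c\in D}(y-c)$.
- *The corner holds tile 0:* $B=\{0\}^m$, $s=0$, and $\Phi(y,y')=y$.
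- *Horizontal neighbors match.* Adding 1 to $a$ turns a prefix $1^{i-1}0$ into $0^{i-1}1$. For each $1\le i\le n$, take
$$B=\{1\}^{i-1}\times\{0\}\times\{0,1\}^{m-i},\qquad s=(\underbrace{-1,\dots,-1}_{i-1},1,0,\dots,0).$$
Let $\Phi$ be the polynomial of degree less than $t$ in each variable that is 0 on $H$ and 1 on $D^2\setminus H$.
- *Vertical neighbors match:* the same $n$ rules, with the two halves of the address exchanged and $V$ in place of $H$.

Thus $\tau$ obeys all the rules exactly when its restriction to $\{0,1\}^m$ is a tiling.

### 3.2 Tests

Let $\alpha_1,\dots,\alpha_L\in\mathbb F$ be the Lagrange coefficients for which $q(0)=\sum_{i=1}^L\alpha_iq(i)$ for every univariate polynomial $q$ of degree less than $L$.

Our *unknowns* are functions from $\mathbb F^m$ to $\mathbb F$: the function $\tau$, and $m$ functions $w_{\rho,1},\dots,w_{\rho,m}$ for each rule $\rho$. An *assignment* specifies all of them. The *tests* are the following equations, evaluated at uniformly random $x,h\in\mathbb F^m$:

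$$f(x)=\sum_{i=1}^L\alpha_i f(x+ih)\qquad\text{for each unknown }f,\tag{1}$$

$$\Phi(\tau(x),\tau(x+s))=\sum_{j=1}^m w_{\rho,j}(x)\qquad\text{for each rule }\rho=(B,s,\Phi),\tag{2}$$

$$w_{\rho,j}(x_1,\dots,x_{j-1},b,x_{j+1},\dots,x_m)=0\qquad\text{for each }\rho,\ j\text{ and }b\in B_j.\tag{3}$$

There are $N=O(m^2)$ tests. We say that a function $g$ has *degree at most $d$ on lines* if, for all $x,h$, the map $z\mapsto g(x+zh)$ is given by a polynomial of degree at most $d$.

**Lemma 1** (after [13]). *If $f$ fails (1) with probability at most $\delta=p^{-3}$, then some function $g$ of degree at most $L-1$ on lines differs from $f$ on at most a $p^{-2}$ fraction of $\mathbb F^m$.*

*Proof.* Write $f_h(x)=\sum_i\alpha_if(x+ih)$. Fix $x$ and draw $h,h'$ independently and uniformly. For $1\le i,j\le L$, each of the pairs $(x+ih,h')$ and $(x+jh',h)$ is uniform. Hence, except with probability $2L\delta$,
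$$f_h(x)=\sum_{i,j}\alpha_i\alpha_jf(x+ih+jh')=f_{h'}(x).$$
By averaging over $h'$, for *every* $x$ there is a value $g(x)$ with
$$\Pr_h[g(x)\ne f_h(x)]\le2L\delta.\tag{4}$$
With the hypothesis, this gives $\Pr_x[f(x)\ne g(x)]\le(2L+1)\delta\le p^{-2}$.

Next fix $x$ and $h$, draw $u,v$ independently and uniformly, and put
$$M_{ij}=f(x+ih+ju+ijv)\qquad(0\le i\le L,\ 1\le j\le L).$$
For each $i$, the direction $u+iv$ is uniform, so by (4) the equation $g(x+ih)=\sum_j\alpha_jM_{ij}$ fails with probability at most $2L\delta$. For each $j$, the pair $(x+ju,h+jv)$ is uniform, so $M_{0j}=\sum_{i\ge1}\alpha_iM_{ij}$ fails with probability at most $\delta$. These probabilities sum to at most $L(2L+3)\delta<1$. Some $u,v$ therefore satisfy all the equations, and
$$g(x)=\sum_j\alpha_jM_{0j}=\sum_{i,j\ge1}\alpha_i\alpha_jM_{ij}=\sum_{i=1}^L\alpha_ig(x+ih).$$

Since $x$ was arbitrary, $z\mapsto g(x+zh)$ satisfies the recurrence $y(z)=\sum_i\alpha_iy(z+i)$. So does the polynomial of degree less than $L$ that interpolates it at $1,\dots,L$. The two then agree at $0,-1,-2,\dots$, which is all of $\mathbb F$. □

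**Lemma 2.** *(a) If a tiling exists, some assignment passes every test for all $x,h$. (b) If some assignment fails each test with probability at most $p^{-3}$, a tiling exists.*

*Proof.* (a) Let $\tau$ be the multilinear polynomial that extends the tiling. For a rule $\rho$, put $P_0(x)=\Phi(\tau(x),\tau(x+s))$. This polynomial has total degree at most $2tm<L$ and vanishes on $B$.

For $j=1,\dots,m$, obtain $P_j$ from $P_{j-1}$ as follows. If $B_j=\{b\}$, substitute $b$ for $x_j$. If $B_j=\{0,1\}$, replace every positive power of $x_j$ by $x_j$. Neither operation raises the degree or changes the value at a point with $x_j\in B_j$. So $w_{\rho,j}=P_{j-1}-P_j$ satisfies (3).

The polynomial $P_m$ is multilinear, involves only variables with $B_j=\{0,1\}$, and vanishes on $B$. Hence $P_m=0$, and (2) follows by telescoping. All the unknowns have total degree less than $L$, which gives (1).

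(b) Replace each unknown by the function that Lemma 1 supplies. Take a test of type (2) or (3), and let $G(x)$ be the difference between its two sides after the replacement.

A test of type (2) reads $m+2\le p$ points, each uniform in $\mathbb F^m$. A test of type (3) reads one point, uniform in a hyperplane of density $1/p$. Either test therefore reads a changed value with probability at most $p\cdot p^{-2}$, and
$$\Pr_x[G(x)\ne0]\le p^{-3}+p^{-1}<\tfrac12 .$$

On the other hand, $G$ has degree at most $2t(L-1)\le(p-1)/2$ on lines. If $G(x^*)\neq0$ for some $x^*$, then $G$ is nonzero on at least half of the other points of each line through $x^*$. These lines partition $\mathbb F^m\setminus\{x^*\}$, so $\Pr_x[G(x)\ne0]\ge\frac12$, a contradiction.

Thus (2) and (3) now hold everywhere. For $x\in B$, equation (3) with $b=x_j$ makes each term on the right of (2) zero. The new $\tau$ therefore obeys every rule. □

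## 4 Approximate Solutions to Decentralized Control

**Definition 2** ([12]). *For a target $R>0$, the relative error of $\pi$ is $E(R,\pi)=|v(\pi)-R|/\max\{v(\pi),R\}$. The joint policy $\pi$ is ϵ-approximate if $E(R,\pi)<\epsilon$.*

**Theorem 2.** *Given a TILING instance and an integer $\ell\ge1$ in unary, one can construct in polynomial time a Dec_POMDP$_2$ with the following properties. Its horizon is polynomial, each agent has two actions and two observations, and every run has total reward 0 or 1. Moreover:*

1. *if a tiling exists, some joint policy has value 1;*
2. *if no tiling exists, every joint policy has value less than $2^{-\ell}$.*

*Consequently, for every fixed $0<\epsilon<1$, deciding whether a Dec_POMDP$_2$ has an ϵ-approximate joint policy is NEXP-hard, even for $R=1$.*

*Proof.* We describe the process, bound its size, and then determine its value.

**The construction.** Put $k=L+2$. After padding with unused queries, every test has the form
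$$\Psi(y_1,y_2)=c_3y_3+\dots+c_ky_k,\qquad y_i=f_i(\lambda_i(x,h)).\tag{5}$$
Here $\Psi$ is a polynomial, the $c_i$ are constants, and the $f_i$ are unknowns. By inspection of (1)–(3), *the $j$-th coordinate of each query point $\lambda_i(x,h)$ is determined by $x_j$ and $h_j$.*

The process runs for $K=\ell Nkp^3$ rounds, each on the same fixed schedule.

1. The environment draws a test $e$ and an index $i\in\{1,\dots,k\}$, uniformly and independently. Agent 1 observes the name of the unknown $f_i$ of that test. Agent 2 observes $e$.
2. For $j=1,\dots,m$, the environment draws $x_j,h_j\in\mathbb F$ uniformly. Agent 1 observes the $j$-th coordinate of $\lambda_i(x,h)$, and agent 2 observes $(x_j,h_j)$. The environment then forgets this pair.
3. Agent 1 announces a value $y\in\mathbb F$. Then agent 2 announces $y_1,\dots,y_k\in\mathbb F$, one at a time. The round is *won* if $y_i=y$ and $\Psi(y_1,y_2)=c_3y_3+\dots+c_ky_k$.

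The agents observe nothing else, and their other actions are ignored. The final transition pays 1 if every round was won. All other rewards are 0.

**The size of the reduction.** The state holds a clock, a flag recording any failed check, the pair $(e,i)$, the current pair $(x_j,h_j)$, the answer $y$, and one register over $\mathbb F$. The register first holds $y_1$, then $\Psi(y_1,y_2)$, and then has each later $c_ry_r$ subtracted from it as $y_r$ arrives. The comparison with $y$ is made when $y_i$ arrives.

This is a constant number of variables, each with polynomially many values. The number of states and the horizon are thus polynomial, and the clock ensures $\mathcal T<|\mathcal S|$.

To make actions and observations binary, send each message bit by bit in a block of fixed logarithmic length, keeping the current messages in the state. An answer that encodes no field element is read as 0. The size remains polynomial. Every table entry is computed by arithmetic on numbers of logarithmic length, so the reduction takes polynomial time, and indeed logarithmic space.

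**The value of the process.** If a tiling exists, both agents answer according to the assignment of Lemma 2(a). They win every round, and the value is 1.

Suppose that no tiling exists. Fix a joint policy and a round, and condition on the entire history before that round. Agent 1's answer is now a function of the name and the point that it observes. It therefore defines an assignment, which we extend arbitrarily to queries that are never asked. By Lemma 2(b), this assignment fails the test $e$ at $(x,h)$ with probability at least $1/(Np^3)$ over $(e,x,h)$.

Fix such a triple $(e,x,h)$. It determines agent 2's list, while $i$ is still uniform. Either the list violates the equation in (5), or it differs from the assignment in at least one of its $k$ positions. In both cases the round is lost with probability at least $1/k$.

Whatever happened earlier, each round is thus lost with probability at least $1/(Nkp^3)$. Hence
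$$v(\pi)\le\Bigl(1-\frac1{Nkp^3}\Bigr)^{K}\le\exp(-\ell)<2^{-\ell}.$$

Finally, choose $\ell$ with $2^{-\ell}\le1-\epsilon$. Since $E(1,\pi)=1-v(\pi)$, an ϵ-approximate joint policy exists exactly when a tiling does. NEXP-hardness follows from Theorem 1. □

**Remark.** Bernstein et al. [5] ask for table entries of constant length, and fair coins suffice to meet this requirement. Make each of the $2m+1$ draws in a round by rejection sampling, using a fixed schedule of $\lceil\log_2(4m+2)\rceil$ hidden attempts. If some draw fails on every attempt, use a default value and count the round as won. This happens with probability at most $\frac12$, and otherwise the draws are uniform and independent. Doubling $K$ restores the bound.

## 5 Conclusions

We have derived the non-approximability theorem of [12] from exact tiling, using two elementary lemmas and one direct construction. The extensions noted in [12] carry over. Adding idle agents gives hardness for any fixed number of agents greater than two. As in [5], adding a third agent that sees the state and has a single action gives hardness for jointly observable processes with three agents.

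The bound on the total reward is what makes the algebra necessary. If exponentially large penalties are allowed, the bare NEXP-hardness statement follows by rescaling the process of [5]. That process draws $4n$ fair bits and pays $-1$ if it sees a violation and 0 otherwise. Paying $1-2^{4n}$ and 1 instead makes the optimal value either 1 or at most 0. Such a gap, however, is exponentially small compared with the range of the rewards.

Theorem 2, like the reduction in [12], keeps the total reward in $\{0,1\}$. A polynomial-time verifier can simulate the process with two provers as the agents, so the theorem implies NEXP ⊆ MIP. The argument above is therefore also a complete proof of that inclusion from [3], with perfect completeness and a logarithmic-space verifier. It concerns finite horizons only, and does not address the infinite-horizon setting studied in [10].

## References

[1] N. Alon. Combinatorial Nullstellensatz. *Combinatorics, Probability and Computing*, 8:7–29, 1999.

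[2] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard. A simple algebraic proof of the PCP theorem. arXiv:2608.17429, 2026.

[3] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1(1):3–40, 1991.

[4] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 38(2):551–607, 2008.

[5] D. S. Bernstein, S. Zilberstein, and N. Immerman. The complexity of decentralized control of Markov decision processes. In *Proceedings of the 16th Conference on Uncertainty in Artificial Intelligence*, 2000. arXiv:1301.3836.

[6] D. Cantone and P. Ursino. Cartesian products in Boolean set theory: NEXPTIME-completeness of satisfiability. arXiv:2611.38720, 2026.

[7] U. Feige and A. Shamir. Multi-oracle interactive protocols with space bounded verifiers. In *Proceedings of the 4th Structure in Complexity Theory Conference*, pages 158–164, 1989.

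[8] L. Fortnow, J. Rompel, and M. Sipser. On the power of multi-prover interactive protocols. *Theoretical Computer Science*, 134(2):545–557, 1994.

[9] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

[10] O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and infinite-horizon partially observable Markov decision problems. In *Proceedings of the 16th National Conference on Artificial Intelligence*, pages 541–548, 1999.

[11] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[12] Z. Rabinovich, C. V. Goldman, and J. S. Rosenschein. Non-approximability of decentralized control. Manuscript.

[13] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25(2):252–271, 1996.
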